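# Nearly Optimal Distribution-Free Fourier Sparsity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\mathbb F_2^n\to\mathbb R$ is $s$-Fourier-sparse if it is a linear combination of at most $s$ parities. A distribution-free tester for this property may query $f$ and sample from an unknown distribution $D$. It must reject when every $s$-Fourier-sparse function deviates from $f$ by more than $\varepsilon$ on a set of $D$-measure greater than $\delta$. Ghosh and Roy (NeurIPS 2026) gave a nonadaptive tester with $\widetilde O(s^4/(\delta^4\varepsilon^8))$ queries and observed a lower bound of $\Omega(s)$.

We determine the nonadaptive query complexity of this problem up to one logarithmic factor. We design a tester with $O(s\log s+s/\delta)$ queries and $O(1/\delta)$ samples. It has one-sided error and works even for $\varepsilon=0$. We also prove that every nonadaptive tester needs $\Omega\big(s/(\delta\log(s/\delta))\big)$ queries, even with two-sided error and for Boolean functions.

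## 1 Introduction

A function with a short description in a known basis can often be learned from few observations. On the Boolean cube, the basis most often used for this purpose consists of the parities $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$. Each $f:\mathbb F_2^n\to\mathbb R$ has a unique expansion

$$f=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)\chi_\alpha ,$$

and the number of nonzero terms is its *Fourier sparsity*. Shallow decision trees and cut functions of graphs are standard examples of sparse functions. Efficient query algorithms learn such functions when given a bound on the sparsity [Kushilevitz and Mansour, 1993, Amrollahi et al., 2019].

Property testing asks whether such a bound can be checked at a cost independent of $n$. Under the uniform distribution, Gopalan et al. [2011] gave the first tester, for Boolean functions in Hamming distance, and Ghosh et al. [2026] improved its query complexity. For Euclidean distance, Yaroslavtsev and Zhou [2020] and Ghosh and Roy [2025] obtained testers with nearly linear dependence on $s$. The latter work also proved an $\Omega(s)$ lower bound.

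In the *distribution-free* model [Goldreich et al., 1998, Halevy and Kushilevitz, 2007], distance is measured under an unknown distribution that the tester can only sample. This can be far more expensive. For example, nonadaptive junta testing becomes exponentially harder [Liu et al., 2019]. Ghosh and Roy [2026] showed that for Fourier sparsity the cost remains polynomial: $\widetilde O(s^4/(\delta^4\varepsilon^8))$ nonadaptive queries and $\widetilde O(1/\delta)$ samples suffice. They also noted that the $\Omega(s)$ lower bound carries over. To our knowledge, these are the best previous bounds.

They leave two questions. Can the dependence on $s$ be made nearly linear? If so, must a tester spend about $s$ queries on each of its $1/\delta$ samples, or can it check many samples together? We answer both for nonadaptive testers.

### 1.1 The $(\varepsilon,\delta)$-Distribution-Free Testing Problem

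We use the formulation of Ghosh and Roy [2026].

**Input:** An oracle returning the values of $f:\mathbb F_2^n\to\mathbb R$, and independent samples from an unknown distribution $D$ on $\mathbb F_2^n$.

**Goal:** Decide, with success probability at least $2/3$, which of the following holds.

- **(YES)** $f$ is $s$-Fourier-sparse.
- **(NO)** $\Pr_{x\sim D}[\,|f(x)-g(x)|>\varepsilon\,]>\delta$ for all $s$-Fourier-sparse $g$.

**Complexity measure:** We count queries and samples separately. A tester is *nonadaptive* if its queries depend only on its samples and its coins. It has *one-sided error* if it always accepts in the YES case.

**Remark 1.** Ghosh and Roy also assume that $\mathbb E_x f(x)^2=1$ under the uniform distribution. Our tester does not need this, and the functions in our lower bound satisfy it.

### 1.2 Our Contribution

**Theorem 1 (Main Theorem).** *For all $s\in\mathbb N$, $\delta\in(0,1)$ and $\varepsilon\ge0$, the problem above has a nonadaptive tester with one-sided error that uses*

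$$O\!\left(s\log s+\frac s\delta\right)\ \text{queries}\qquad\text{and}\qquad O\!\left(\frac1\delta\right)\ \text{samples}.$$

*It processes the answers with $\mathrm{poly}(s)/\delta$ arithmetic operations.*

Thus the exponents of $s$ and $1/\delta$ both drop from four to one, and the dependence on $\varepsilon$ disappears. Our second result shows that the product $s/\delta$ is necessary, up to a logarithm.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $s\ge4$, $0<\delta\le1/8$ and $0\le\varepsilon<1$. Suppose that $q$ queries and $m$ samples suffice for a nonadaptive tester in infinitely many dimensions $n$. Then*

$$q\ \ge\ c\left(s+\frac{s}{\delta\log(s/\delta)}\right)\qquad\text{and}\qquad m\ \ge\ \frac c\delta .$$

*This holds for two-sided error, even if $f$ is promised to be $\{\pm1\}$-valued. If the tester may see the values of $f$ at its samples before choosing its queries, the same bounds hold with $q+m$ in place of $q$.*

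In this range of parameters, Theorem 1 therefore has optimal sample complexity, and its query complexity is within a factor $O(\log(s/\delta))$ of optimal among nonadaptive testers.

### 1.3 Organization

Section 2 collects notation and basic facts, and Section 3 outlines the arguments and their sources. Section 4 proves Theorem 1 and Section 5 proves Theorem 2. The proofs of three lemmas appear in the appendix.

## 2 Background

Logarithms are to base 2 unless indicated. Write $\operatorname{spec}(g)=\{\alpha:\widehat g(\alpha)\ne0\}$ and $\operatorname{sp}(g)=|\operatorname{spec}(g)|$. Let $\mathcal P_s$ be the class of functions with $\operatorname{sp}(g)\le s$, which we call *$s$-sparse*. We write $\operatorname{dist}(f,g)=\Pr_x[f(x)\neq g(x)]$ for $x$ **uniform** in the domain, and $\operatorname{dist}(f,\mathcal P_s)$ for the minimum over $g\in\mathcal P_s$. A *$p$-random subset* contains each element independently with probability $p$.

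A *$k$-flat* is an affine subspace of dimension $k$, and a *hyperplane* is an $(n-1)$-flat. The sparsity of a function on a flat is defined through any affine parametrization. A $t$-sparse function on a flat extends to a $t$-sparse function on $\mathbb F_2^n$.

**Fact 1 (Hashing).** *For $a\in\mathbb F_2^n$ and a linear map $L:\mathbb F_2^d\to\mathbb F_2^n$,*

$$g(a+Ly)=\sum_\alpha\widehat g(\alpha)\chi_\alpha(a)\,\chi_{L^{\mathsf T}\alpha}(y).$$

*If $L$ is uniform among all linear maps, or among the injective ones, then $\Pr[L^{\mathsf T}\alpha=L^{\mathsf T}\alpha']\le2^{-d}$ for all $\alpha\ne\alpha'$.*

The fibers of $L^{\mathsf T}$ are called *buckets*. An element of a set is *isolated* in that set if no other element shares its bucket. By Fact 1, the sparsity of $y\mapsto g(a+Ly)$ is at most $\operatorname{sp}(g)$, and at least the number of isolated elements of $\operatorname{spec}(g)$.

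**Fact 2 (Uncertainty principle).** *A function $g\not\equiv0$ is nonzero on at least a $1/\operatorname{sp}(g)$ fraction of its domain. Hence, if $f$ differs from a $t$-sparse function at exactly one point of a $k$-flat $A$, then $\operatorname{sp}(f|_A)\ge2^k-t$.*

Indeed, Cauchy–Schwarz and Parseval give $\|g\|_\infty^2\le\operatorname{sp}(g)\,\mathbb E g^2\le\operatorname{sp}(g)\Pr[g\ne0]\,\|g\|_\infty^2$.

## 3 Proof Sketch

**The tester.** As in Halevy and Kushilevitz [2007] and Ghosh and Roy [2026], we first test under the uniform distribution and then check the sampled points. The tester of Ghosh and Roy approximates a sparse function at each sample, one Fourier coefficient at a time. We avoid this computation. Suppose $f$ is very close to $g\in\mathcal P_s$ under the uniform distribution and $f(z)\ne g(z)$. A random flat of size $O(s)$ through $z$ usually contains no other disagreement. By Fact 2, the restriction of $f$ to that flat is not sparse.

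Two primitives reduce the general case to this one. The first shows that random flats of size $O(s)$ detect any function that is not very close to $\mathcal P_{2s}$. This is the analogue of the Reed–Muller test of Alon et al. [2005], and we follow the hyperplane induction of Bhattacharyya et al. [2010]. The class $\mathcal P_s$ is not a linear space, so the induction needs a new way to glue sparse functions defined on different hyperplanes (Claim 1).

The second primitive separates sparsity at most $s$ from sparsity in $(s,2s]$. It uses Fourier hashing [Feldman et al., 2006, Gopalan et al., 2011], small-bias sets [Naor and Naor, 1993], and the peeling used in sparse Fourier transforms [Hassanieh et al., 2012, Scheibler et al., 2015, Amrollahi et al., 2019]. To obtain one-sided error, we give a checkable condition under which no sparser function fits the observed values (Lemma 2).

**The lower bound.** The hard function equals a random parity on a hidden subspace $V$ of density about $1/s$. An $O(\delta)$ fraction of the samples is planted in $V$. In the NO case we change the function on the planted points and on their short sums. Hiding a locally consistent change around a sparse random support follows the approach of Liu et al. [2019].

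To notice the change, the tester must express a planted point through other queries that fall in $V$. We show that any $q$ queries achieve this for only $O((q/s)\log(sq))$ linearly independent points, in expectation (Lemma 4). Long linear relations are handled by the theorem of Park and Pham [2024] and the random-subset argument of Katz and Trevisan [2000]. For short relations we quotient out a random set of queries and apply the two-query bound of Goldreich et al. [2006]. Reductions of this last kind are known for locally decodable codes; see Woodruff [2010].

## 4 The Algorithm

We present the two primitives and then assemble the tester.

**Notation.** Let $K$ be the power of two with $24s\le K<48s$, and put $k=\log K+11$. For $n\ge k$, let $\rho(f)$ be the probability that $\operatorname{sp}(f|_A)>s$ for a uniformly random $k$-flat $A$.

**Lemma 1.** *If $n\ge k$, then every $f:\mathbb F_2^n\to\mathbb R$ satisfies $\rho(f)\ge\min\{1/64,\ s\cdot\operatorname{dist}(f,\mathcal P_{2s})\}$.*

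The proof is in the appendix. For the second primitive, set

$$d=\lceil\log(100s^2)\rceil,\qquad J=\lfloor\log_4(2s)\rfloor+1,\qquad d_j=\lceil\log(6400s)\rceil-j\quad(1\le j\le J).$$

For each $j$, fix a multiset $X_j\subseteq\mathbb F_2^d$ of size $O(j^4d)$ such that $|\mathbb E_{x\in X_j}\chi_\gamma(x)|\le1/(4j^2)$ for all $\gamma\ne0$. It exists by Hoeffding's inequality and a union bound. **Any set of at most $4j^2$ characters is linearly independent on $X_j$**, because its Gram matrix is strictly diagonally dominant.

Round $j$ uses a linear map $M_j:\mathbb F_2^{d_j}\to\mathbb F_2^d$ and its buckets. For $u:\mathbb F_2^d\to\mathbb R$ and $b\in\mathbb F_2^{d_j}$, the part of $u$ in bucket $b$ is

$$\mathsf P_{j,b}u(x):=\sum_{\gamma:\,M_j^{\mathsf T}\gamma=b}\widehat u(\gamma)\chi_\gamma(x)=\mathbb E_y\big[u(x+M_jy)\chi_b(y)\big].\tag{1}$$

So the values of $u$ on $Y:=\bigcup_j(X_j+\operatorname{im}M_j)$ determine each $\mathsf P_{j,b}u$ on $X_j$.

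Given $S\subseteq\mathbb F_2^d$, let $R_1=S$. For $j=1,\dots,J$, let $S_j$ consist of the elements isolated in $R_j$ in round $j$, and let $R_{j+1}=R_j\setminus S_j$. We call $S$ *peelable* if $R_{J+1}=\emptyset$.

**Lemma 2.** *Fix any $M_1,\dots,M_J$. If $\operatorname{spec}(h)$ is peelable and $h'$ agrees with $h$ on $Y$, then $\operatorname{sp}(h')\ge\operatorname{sp}(h)$.*

*Proof.* Put $S=\operatorname{spec}(h)$, $S'=\operatorname{spec}(h')$ and $E=\operatorname{spec}(h-h')$. Suppose $|S'|<|S|$. Then

$$|E\setminus S|=|S'\setminus S|<|S\setminus S'|\le|E\cap S|,$$

so $|E\cap S|>|E|/2$.

By (1), each $\mathsf P_{j,b}(h-h')$ vanishes on $X_j$. Hence every round-$j$ bucket that meets $E$ contains more than $4j^2$ elements of $E$. The elements of $S_j$ lie in distinct round-$j$ buckets, so $|E\cap S_j|\le|E|/(4j^2)$. The sets $S_j$ partition $S$, and therefore $|E\cap S|\le(\pi^2/24)|E|\le|E|/2$. This is a contradiction. □

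> **Algorithm 1: SPARSITY-CERTIFICATE**
>
> **Input:** Oracle for $f$; sparsity $s$.
>
> 1. Choose $a\in\mathbb F_2^n$ and linear maps $L:\mathbb F_2^d\to\mathbb F_2^n$, $M_1,\dots,M_J$, all uniformly and independently. Put $F(y)=f(a+Ly)$ and query $F$ on $Y$.
> 2. Set $h_0=0$. For $j=1,\dots,J$:
>    - For each bucket $b$, compute $\mathsf P_{j,b}(F-h_{j-1})$ on $X_j$. If it agrees there with $c\chi_\gamma$ for some $c\ne0$ and some $\gamma$ in bucket $b$, record this term. Such a term is unique.
>    - Let $h_j$ be $h_{j-1}$ plus the terms recorded in this round.
> 3. REJECT if $h_J=F$ on $Y$, the set $\operatorname{spec}(h_J)$ is peelable, and $\operatorname{sp}(h_J)>s$. Otherwise ACCEPT.

**Lemma 3.** *Algorithm 1 makes $q_0=O(s\log(2s))$ nonadaptive queries, each uniformly distributed in $\mathbb F_2^n$. Moreover:*

- ***(Completeness.)*** *It always accepts if $f\in\mathcal P_s$.*
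- ***(Soundness.)*** *It rejects with probability at least $0.96$ if $s<\operatorname{sp}(f)\le2s$.*

*Proof.* Counted with multiplicity, there are $q_0=\sum_j|X_j|2^{d_j}=O\big(sd\sum_jj^42^{-j}\big)=O(sd)$ queries. Each is uniform because $a$ is. If the algorithm rejects, Lemma 2 gives $\operatorname{sp}(f)\ge\operatorname{sp}(F)\ge\operatorname{sp}(h_J)>s$. This proves completeness.

Now let $s<\operatorname{sp}(f)\le2s$. By Fact 1, $\operatorname{sp}(F)=\operatorname{sp}(f)$ except with probability $\binom{2s}{2}2^{-d}\le1/50$. Fix such an $F$, and put $t_j=2s/4^{j-1}$, so that $t_{J+1}<1$. Let $T$ be a set of at most $t_j$ frequencies, chosen independently of $M_j$. By Fact 1 and Markov's inequality,

$$\Pr\big[\text{more than }t_j/8\text{ elements of }T\text{ are not isolated in round }j\big]\le8t_j2^{-d_j}\le2^{-j}/100.\tag{2}$$

Apply (2) successively to the sets $R_j$ obtained from $S=\operatorname{spec}(F)$. Except with probability $1/100$, we get $|R_j|\le t_j$ for all $j\le J+1$, so $\operatorname{spec}(F)$ is peelable.

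Next apply (2) to $T=\operatorname{spec}(F-h_{j-1})$. Round $j$ removes every isolated element of $T$. It adds nothing to an empty bucket, and it adds at most one frequency to any other bucket. So $\operatorname{sp}(F-h_j)$ is at most twice the number of non-isolated elements of $T$. Except with probability $1/100$, we get $\operatorname{sp}(F-h_j)\le t_{j+1}$ for all $j$, and hence $h_J=F$.

When none of these three failures occurs, the algorithm rejects. □

### 4.1 Proof of Theorem 1

If $n<k$, we query all $2^n=O(s)$ points and compute $\operatorname{sp}(f)$. Otherwise we run Algorithm 2, where

$$\Delta_0:=\frac1{100\max\{q_0,2^k\}} .$$

> **Algorithm 2: FLAT-TESTER**
>
> **Input:** Oracle for $f$; samples from $D$; parameters $s,\delta$.
>
> 1. Repeat $\lceil3/(s\Delta_0)\rceil$ times: query $f$ on a uniformly random $k$-flat $A$, and REJECT if $\operatorname{sp}(f|_A)>s$.
> 2. Run SPARSITY-CERTIFICATE, and REJECT if it rejects.
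> 3. Repeat $\lceil3/\delta\rceil$ times: draw $z\sim D$, query $f$ on a uniformly random $k$-flat $A$ through $z$, and REJECT if $\operatorname{sp}(f|_A)>s$.
> 4. ACCEPT.

All queries can be chosen before any answer is seen.

**Completeness.** If $f\in\mathcal P_s$, then no step can reject, by Fact 1 and Lemma 3.

**Soundness.** In the NO case, for any $\varepsilon\ge0$, we have $\Pr_{z\sim D}[f(z)\ne g(z)]>\delta$ for all $g\in\mathcal P_s$. Let $g^\star\in\mathcal P_{2s}$ minimize $\Delta:=\operatorname{dist}(f,g^\star)$.

*Case 1: $\Delta>\Delta_0$.* Since $s\Delta_0\le1/64$, Lemma 1 gives $\rho(f)\ge s\Delta_0$. Step 1 rejects with probability at least $1-e^{-3}$.

*Case 2: $\Delta\le\Delta_0$ and $\operatorname{sp}(g^\star)>s$.* The functions $f$ and $g^\star$ agree on all queries of Step 2, except with probability $q_0\Delta\le0.01$. By Lemma 3 applied to $g^\star$, Step 2 rejects with probability at least $0.95$.

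*Case 3: $\Delta\le\Delta_0$ and $\operatorname{sp}(g^\star)\le s$.* A sample $z$ satisfies $f(z)\ne g^\star(z)$ with probability greater than $\delta$. Fix such a $z$, and write $A=z+\operatorname{im}L$ with $L$ a uniform injective linear map. For $y\neq0$, the point $z+Ly$ is uniform on $\mathbb F_2^n\setminus\{z\}$, so it is a disagreement with probability at most $\Delta$. Thus $z$ is the only disagreement in $A$ with probability at least $1-2^k\Delta\ge0.99$. In that event Fact 2 gives $\operatorname{sp}(f|_A)\ge2^k-s>s$. So Step 3 rejects with probability at least $1-(1-0.99\delta)^{3/\delta}>0.9$.

**Query and time complexity.** We have $2^k=O(s)$ and $1/\Delta_0=O(s\log(2s))$. Steps 1 and 2 make $O(s\log(2s))$ queries. Step 3 makes $O(s/\delta)$ queries and draws $\lceil3/\delta\rceil$ samples. Each flat needs one Walsh–Hadamard transform of length $O(s)$. Algorithm 1 works on a domain of size $2^d=O(s^2)$, so it takes $\mathrm{poly}(s)$ operations. This includes finding the sets $X_j$ by the method of conditional expectations. □

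## 5 The Lower Bound

The following lemma limits how many points one query set can check. Its proof is in the appendix.

**Lemma 4.** *There is an absolute constant $C_0$ such that the following holds for all $\ell\ge1$ and $q\ge2$. Let $W$ be a finite vector space over $\mathbb F_2$, let $Q\subseteq W$ have size at most $q$, and let $Z\subseteq W$ be linearly independent. If $V$ is the kernel of a uniformly random linear map $W\to\mathbb F_2^\ell$, then*

$$\sum_{z\in Z}\Pr\Big[z\in\operatorname{span}\big((Q\cap V)\setminus\{z\}\big)\ \Big|\ z\in V\Big]\ \le\ C_0\,2^{-\ell}q\,(\ell+\log q).$$

**Notation.** Fix $s,\delta,\varepsilon,q,m$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over testers. Put

$$\ell=\lfloor\log s\rfloor-1,\qquad\theta=4\delta\le1/2,\qquad N=n^2,\qquad r=\lceil\log n\rceil .$$

Choose a uniform linear map $\phi:\mathbb F_2^n\to\mathbb F_2^\ell$ and a uniform $\beta\in\mathbb F_2^n$. Let $V=\ker\phi$, and define $g=\chi_\beta$ on $V$ and $g=1$ elsewhere. Choose a list $v_1,\dots,v_N$ of independent uniform points of $V$. The distribution $D$ outputs a uniformly chosen entry of the list with probability $\theta$; such a sample is called *planted*. Otherwise it outputs a uniform point of $\mathbb F_2^n$.

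Call the list *generic* if the sums $\sum_{i\in I}v_i$ with $|I|\le r$ are all distinct. This fails with probability at most $(N+1)^{2r}2^{\ell-n}=o(1)$. We define two ensembles of pairs $(f,D)$.

- **YES ensemble.** Take $f=g$.
- **NO ensemble.** Choose independent uniform signs $\xi_1,\dots,\xi_N$. If the list is generic, set $f(\sum_{i\in I}v_i)=\prod_{i\in I}\xi_i$ for $|I|\le r$, and $f=g$ elsewhere. If it is not generic, set $f=g$.

**Lemma 5.** *The first ensemble always gives a YES instance. The second gives a NO instance with probability $1-o(1)$.*

*Proof.* We have $g=1-\mathbf 1_V+\mathbf 1_V\chi_\beta$. Its spectrum lies in $V^\perp\cup(\beta+V^\perp)$, which has at most $2^{\ell+1}\le s$ elements.

For the second statement, fix a generic list. Associate with $h\in\mathcal P_s$ the pattern $(\operatorname{sign}h(v_i))_{i\le N}$, where $\operatorname{sign}0=-1$. The signs of a linear space of functions of dimension at most $s$ have VC dimension at most $s$. By the Sauer–Shelah lemma, each choice of $s$ frequencies gives at most $(N+1)^s$ patterns. So there are at most $2^{ns}(N+1)^s$ patterns in total.

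A fixed pattern differs from $\xi$ in at most $N/4$ positions with probability at most $e^{-N/8}$. Hence, with probability $1-o(1)$, every $h\in\mathcal P_s$ satisfies $|f(v_i)-h(v_i)|\ge1>\varepsilon$ for more than $N/4$ indices $i$. These points have $D$-measure greater than $\theta/4=\delta$. □

Consider a deterministic nonadaptive algorithm. It receives $\mathbf z=(z_1,\dots,z_m)$ and queries a set $Q=Q(\mathbf z)$ of size at most $q$. Its *view* consists of $\mathbf z$ and the answers. We compare its view with the following *ideal experiment*.

1. Choose a $\theta$-random set $P\subseteq[m]$. Independently, choose $z_1,\dots,z_m$ uniformly and independently from $\mathbb F_2^n$. For $I\subseteq[m]$, write $U_I=\operatorname{span}\{z_i:i\in I\}$.
2. Choose $\phi$ uniformly among the linear maps that vanish on $U_P$. Choose $\beta,\beta'$ uniformly and independently, and define $V$ and $g$ as before.
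3. In the ideal YES view, answer by $g$. In the ideal NO view, answer by $\chi_{\beta'}$ on $U_P$ and by $g$ elsewhere.

**Lemma 6.** *For each ensemble, the real view is within total variation distance $o(1)$ of the corresponding ideal view.*

*Proof.* In the real experiment, let $P$ index the planted samples. Except with probability $m^2/N=o(1)$, they come from distinct positions in the list. Given this, $P$ and $\phi$, the samples are independent, uniform in $V$ for $i\in P$ and uniform in $\mathbb F_2^n$ for $i\notin P$.

Fix $P$. Consider a pair $(\phi,\mathbf z)$ such that $\phi$ is surjective, $\mathbf z$ is linearly independent, and $\phi$ vanishes on $U_P$. It has probability $2^{-\ell n-mn+\ell|P|}$ in both experiments. Such pairs have total ideal probability $1-o(1)$. So we can couple the experiments to have the same $(P,\mathbf z,\phi,\beta)$ with probability $1-o(1)$. This settles the YES case.

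In the NO case, when $\mathbf z$ is linearly independent, the values $\chi_{\beta'}(z_i)$ for $i\in P$ are independent uniform signs. We couple them with the signs $\xi$ of the planted samples. For a generic list, the real and ideal answers then agree unless one of two events occurs.

- *Some query is a sum of at most $r$ list entries, one of which was not sampled.* Given $\phi$, the sampled positions and the samples, the unsampled entries are independent and uniform in $V$. So this event has probability at most $q(N+1)^r2^{\ell-n}=o(1)$.
- *Some query is a sum of more than $r$ distinct planted samples.* Each query has at most one expansion in $\mathbf z$. In the ideal experiment $P$ is independent of $\mathbf z$, and hence of $Q$. So this event has probability at most $q\theta^r=o(1)$. □

### 5.1 Proof of Theorem 2

By Lemma 5, a tester distinguishes the two ensembles with advantage at least $1/3-o(1)$. Fix its coins so that this remains true. By Lemma 6, the two ideal views are then at total variation distance at least $1/4$ for large $n$.

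In the ideal experiment, let $\mathcal B$ be the event

$$U_P\cap\operatorname{span}\big((Q\cap V)\setminus U_P\big)\ne\{0\}.$$

It depends only on $(P,\mathbf z,\phi)$. A uniform linear functional has independent uniform restrictions to two subspaces that intersect trivially. So for every $(P,\mathbf z,\phi)$ outside $\mathcal B$, the two ideal views have the same conditional distribution. Therefore $\Pr[\mathcal B]\ge1/4$.

The event $\mathcal B$ requires $P\ne\emptyset$, so $\theta m\ge1/4$ and $m\ge1/(16\delta)$. It also requires a query in $V\setminus U_P$, so $q2^{-\ell}\ge1/4$ and $q\ge s/16$. For the main bound we may assume $q\ge2$, at the cost of a constant factor.

**The main bound.** Fix a linearly independent $\mathbf z$, which also fixes $Q$. For $I\subseteq[m]$, apply Lemma 4 in the quotient $\mathbb F_2^n/U_I$, to the image of $Q$ and the images of the points $z_i$ with $i\notin I$. Let $\pi_I(i)$ be the summand corresponding to $z_i$.

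Suppose $\mathcal B$ occurs. Then a nonempty sum of points $z_i$, $i\in P$, equals a sum of points of $(Q\cap V)\setminus U_P$. Take any $z_i$ in the first sum, and put $I=P\setminus\{i\}$. Modulo $U_I$, the point $z_i$ is a sum of queries in $V$. None of these queries is congruent to $z_i$, since they lie outside $U_P$.

For fixed $i\notin I$, given $P=I\cup\{i\}$, the map induced by $\phi$ on $\mathbb F_2^n/U_I$ is uniform subject to vanishing at $z_i$. So the event just described has conditional probability at most $\pi_I(i)$. A union bound gives

$$\begin{aligned}\Pr[\mathcal B\mid\mathbf z]&\le\sum_I\sum_{i\notin I}\Pr[P=I\cup\{i\}]\,\pi_I(i)\\&=\frac\theta{1-\theta}\sum_I\Pr[P=I]\sum_{i\notin I}\pi_I(i)\ \le\ 8\delta\,C_0\,2^{-\ell}q(\ell+\log q).\end{aligned}$$

The samples are linearly independent with probability $1-o(1)$, and $2^\ell>s/4$. Hence $q(\ell+\log q)=\Omega(s/\delta)$. Either $q>s/\delta$, or $\ell+\log q\le2\log(s/\delta)$. In both cases $q=\Omega\big(s/(\delta\log(s/\delta))\big)$.

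**Labeled samples.** Let $T$ be a tester that sees the labels of its samples before choosing its queries. We simulate it nonadaptively with $q+m$ queries. Give $T$ the samples with independent uniform signs $\lambda_i$ as labels, obtain its query set, and query $f$ on that set and on the samples. If the samples are linearly dependent, accept; this has probability $o(1)$ in both ensembles. Otherwise choose $\gamma$ uniformly subject to $\chi_\gamma(z_i)f(z_i)=\lambda_i$ for all $i$, and answer the queries of $T$ by $\chi_\gamma f$.

For fixed $f$ and linearly independent samples, $\gamma$ is uniform and this is an exact run of $T$ on $\chi_\gamma f$. Multiplication by a character preserves YES and NO instances. So the simulation distinguishes the ensembles with advantage at least $1/3-o(1)$, which is all that the argument above uses. □

## 6 Conclusion

Nonadaptive distribution-free testing of Fourier sparsity takes $\widetilde\Theta(s/\delta)$ queries and $\Theta(1/\delta)$ samples. Three questions remain.

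**The last logarithm.** For $\delta\le1/\log s$, our bounds are $O(s/\delta)$ and $\Omega(s/(\delta\log(s/\delta)))$. A flat of size $O(s)$ can contain about $\log s$ samples, so some saving in the upper bound may be possible.

**Adaptivity.** The lower bound uses the fact that the tester cannot identify the planted samples before choosing its queries. We do not know whether adaptive testers can do polynomially better than $s/\delta$.

**Inexact oracles.** Our tester uses exact function values, which the problem provides. If the values were slightly perturbed, we would expect some dependence on $\varepsilon$ to return. The lower bound concerns $\{\pm1\}$-valued functions and would still apply.

## Appendix

### Proof of Lemma 1

We first show that compatible sparse functions on sufficiently many hyperplanes have a common sparse extension.

**Claim 1 (Gluing).** *Let $t\ge1$ and $r\ge20t$. For $i\in[r]$ let $H_i=\{x:\chi_{\beta_i}(x)=\omega_i\}$, where the normals $\beta_i$ are distinct and nonzero and $\omega_i\in\{\pm1\}$. Let $g_i:H_i\to\mathbb R$ be $t$-sparse, with $g_i=g_j$ on $H_i\cap H_j$ for all $i,j$. Then some $g\in\mathcal P_{3t}$ satisfies $g|_{H_i}=g_i$ for all $i$.*

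*Proof.* Let $u_i=1+\omega_i\chi_{\beta_i}=2\cdot\mathbf 1_{H_i}$. Let $G_i$ equal $2g_i$ on $H_i$ and $0$ elsewhere. It is the product of $u_i$ with a $t$-sparse extension of $g_i$, so $b_i:=\widehat{G_i}$ has at most $2t$ nonzero values. Compatibility says that $u_jG_i=u_iG_j$, that is,

$$b_i(\alpha)+\omega_jb_i(\alpha+\beta_j)=b_j(\alpha)+\omega_ib_j(\alpha+\beta_i)\qquad\text{for all }\alpha .$$

Fix $i$ and $\alpha$. The points $\alpha+\beta_j$ are distinct, so for all but at most $2t\le0.1r$ indices $j$,

$$b_i(\alpha)=b_j(\alpha)+\omega_ib_j(\alpha+\beta_i).\tag{3}$$

Call $\gamma$ *popular* if $b_j(\gamma)\ne0$ for more than $0.2r$ indices $j$. There are at most $10t<r$ popular frequencies. So for each $\alpha$ we can choose $i$ with $\alpha+\beta_i$ not popular; define $c(\alpha)=b_i(\alpha)$. By (3),

$$b_j(\alpha)=c(\alpha)\quad\text{for all but at most }0.3r\text{ indices }j.\tag{4}$$

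Let $g=\sum_\alpha c(\alpha)\chi_\alpha$. By (4), each element of $\operatorname{spec}(g)$ lies in the support of at least $0.7r$ of the $b_j$. Hence $\operatorname{sp}(g)\le2t/0.7<3t$.

Finally, take any $i$ and $\alpha$. Since $0.1r+0.3r+0.3r<r$, some $j$ satisfies (3) and also satisfies (4) at both $\alpha$ and $\alpha+\beta_i$. Therefore $b_i(\alpha)=c(\alpha)+\omega_ic(\alpha+\beta_i)$. This means that $G_i=u_ig$, so $g_i=g|_{H_i}$. □

Next we treat functions that are close to a moderately sparse function.

**Claim 2.** *Let $n\ge k$, $g\in\mathcal P_{6s}$ and $\Delta=\operatorname{dist}(f,g)\le1/(4K)$. Then $\rho(f)\ge K\Delta/2$. If in addition $\operatorname{sp}(g)>2s$, then $\rho(f)\ge1/4$.*

*Proof.* Choose a uniform flat $A$ of size $K$ inside the random $k$-flat. Restriction does not increase sparsity, so $\rho(f)\ge\Pr[\operatorname{sp}(f|_A)>s]$.

The flat $A$ is uniform among flats of size $K$. Let $X$ count the disagreements of $f$ and $g$ in $A$. In a random parametrization of $A$, any two distinct parameters give a uniform pair of distinct points. So $\mathbb EX=K\Delta$ and $\mathbb E[X(X-1)]\le K^2\Delta^2$. Consequently

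$$\Pr[X=1]\ge\mathbb EX-\mathbb E[X(X-1)]\ge K\Delta/2 .$$

When $X=1$, Fact 2 gives $\operatorname{sp}(f|_A)\ge K-6s>s$.

Now let $t=\operatorname{sp}(g)>2s$. Under restriction to $A$, the expected number of non-isolated elements of $\operatorname{spec}(g)$ is at most $t^2/K\le t/4$. So $\operatorname{sp}(g|_A)\ge t/2>s$ with probability at least $1/2$. Also $\Pr[X>0]\le1/4$. Hence $\rho(f)\ge1/4$. □

We now prove the lemma. Put $\eta=1/(16K)$ and $r=32K$, so that $r2^{-k}=1/64$. If $\operatorname{dist}(f,\mathcal P_{2s})\le\eta$, the lemma follows from Claim 2. For the other case, we show by induction on $n\ge k$ that

$$\operatorname{dist}(f,\mathcal P_{2s})>\eta\quad\Longrightarrow\quad\rho(f)\ge\tfrac1{64}+r2^{-n}.\tag{5}$$

The right-hand side is at most $1/32$. If $n=k$, then $\rho(f)=1$. Let $n>k$, and call a hyperplane $H$ *good* if $f|_H$ is within distance $\eta$ of a $2s$-sparse function on $H$.

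*Case 1: The good hyperplanes have fewer than $r$ distinct normals.* A uniform hyperplane is good with probability at most $(r-1)/(2^n-1)\le r2^{-n}$. A uniform $k$-flat in a uniform hyperplane is a uniform $k$-flat. By induction,

$$\rho(f)=\mathbb E_H\,\rho(f|_H)\ge(1-r2^{-n})\left(\tfrac1{64}+2r2^{-n}\right)\ge\tfrac1{64}+r2^{-n}.$$

*Case 2: There are good hyperplanes $H_1,\dots,H_r$ with distinct normals.* Let $g_i$ be $2s$-sparse on $H_i$ and within distance $\eta$ of $f|_{H_i}$. On $H_i\cap H_j$, the difference $g_i-g_j$ is $4s$-sparse and is nonzero on at most a $4\eta<1/(4s)$ fraction of the points. By Fact 2 it vanishes. Claim 1 gives $g\in\mathcal P_{6s}$ extending every $g_i$.

Let $\nu(x)$ be the number of $H_i$ containing a uniform point $x$. The events $x\in H_i$ are pairwise independent with probability $1/2$, so Chebyshev's inequality gives $\Pr[\nu<r/4]\le4/r$. Also $\mathbb E[\nu\cdot\mathbf 1_{f\ne g}]\le r\eta/2$. Thus

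$$\operatorname{dist}(f,g)\le2\eta+4/r=1/(4K).$$

If $\operatorname{sp}(g)>2s$, Claim 2 gives $\rho(f)\ge1/4$. Otherwise $\operatorname{dist}(f,g)>\eta$, and Claim 2 gives $\rho(f)\ge K\eta/2=1/32$. This proves (5), and with it the lemma. □

### Proof of Lemma 4

We use the expectation-threshold theorem in the following form.

**Theorem 3 [Park and Pham, 2024].** *There is an absolute constant $\kappa$ with the following property. Let $q\ge2$ and $p\in(0,1)$. Let $\mathcal H$ be a nonempty family of nonempty subsets of a finite set, each of size at most $q$. Suppose that a $p$-random subset contains a member of $\mathcal H$ with probability at most $1/2$. Then there is a family $\mathcal G$ that covers $\mathcal H$, meaning that every member of $\mathcal H$ contains a member of $\mathcal G$, and satisfies*

$$\sum_{T\in\mathcal G}\Big(\frac p{\kappa\log q}\Big)^{|T|}\le\frac12 .$$

We also use the edge-counting inequality behind the two-query bound of Goldreich et al. [2006]. We include its short proof.

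**Claim 3.** *Label $t\ge1$ objects by binary vectors, not necessarily distinct. For each coordinate $i$, let $\mathcal M_i$ be a matching of objects in which the labels of each pair differ exactly in coordinate $i$. Then $\sum_i|\mathcal M_i|\le\frac12t\log t$.*

*Proof.* We use induction on $t$. If all matchings are empty, there is nothing to prove. Otherwise take $i$ with $\mathcal M_i\ne\emptyset$, and split the objects by coordinate $i$ into parts of sizes $1\le t_0\le t_1$. We have $|\mathcal M_i|\le t_0$, and every pair in another matching stays within one part. The total is at most $\frac12t_0\log t_0+\frac12t_1\log t_1+t_0$. This is at most $\frac12t\log t$, because the binary entropy of $x\in[0,1/2]$ is at least $2x$. □

**Notation.** Put $\sigma=2^{-\ell}$. A *representation* of $z\in Z$ is a linearly independent set $C\subseteq Q\setminus\{z\}$ with sum $z$. It has at least two elements. The event in the lemma is that $V$ contains a representation of $z$. If $T$ is a proper subset of a representation $C$, then $T\cup\{z\}$ is linearly independent. Hence

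$$\Pr[T\subseteq V\mid z\in V]=\sigma^{|T|}\quad(T\subsetneq C),\qquad\Pr[C\subseteq V\mid z\in V]=\sigma^{|C|-1}.\tag{6}$$

Call $C$ *long* if $|C|\ge\ell$, and *short* otherwise. Let $\pi_{\rm long}(z)$ and $\pi_{\rm short}(z)$ be the probabilities, given $z\in V$, that $V$ contains a representation of the respective kind. At most $q$ points of $Z$ lie in $\operatorname{span}Q$, so each of these probabilities sums to at most $q$ over $Z$. The lemma follows by adding the bounds in the next two claims.

**Claim 4 (Long representations).** $\sum_{z\in Z}\pi_{\rm long}(z)\le4\kappa\sigma q\log q$.

*Proof.* Put $p=2\kappa\sigma\log q$. If $p\ge1$, the claim is trivial. Otherwise let $R$ be a $p$-random subset of $Q$, and let $\tau(z)$ be the probability that $R$ contains a long representation of $z$. Since $Z$ is linearly independent,

$$\sum_z\tau(z)\le\mathbb E|Z\cap\operatorname{span}R|\le\mathbb E|R|\le pq .$$

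It therefore suffices to show that $\pi_{\rm long}(z)\le2\tau(z)$.

This is clear if $\tau(z)=0$ or $\tau(z)\ge1/2$. Otherwise put $a=\lfloor1/(2\tau(z))\rfloor\ge1/(4\tau(z))$. Take $a$ copies of the family of long representations of $z$, on disjoint copies of $Q$. A $p$-random subset of the union contains a member of some copy with probability at most $a\tau(z)\le1/2$. Theorem 3 gives a cover of total weight at most $1/2$, where $T$ has weight $(2\sigma)^{|T|}$.

The cover does not include the empty set, whose weight is $1$. Discard the sets that are contained in no member of the family. Each remaining set lies in exactly one copy of $Q$. By averaging over the copies, the long representations of $z$ have a cover $\mathcal G$, consisting of subsets of long representations, with weight at most $1/(2a)\le2\tau(z)$.

For a long $C$ we have $\sigma^{|C|-1}=2^\ell\sigma^{|C|}\le(2\sigma)^{|C|}$. So (6) gives $\Pr[T\subseteq V\mid z\in V]\le(2\sigma)^{|T|}$ for every $T\in\mathcal G$. A union bound over $\mathcal G$ yields $\pi_{\rm long}(z)\le2\tau(z)$. □

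**Claim 5 (Short representations).** $\sum_{z\in Z}\pi_{\rm short}(z)\le12\sigma q\log q+6\ell\sigma q$.

*Proof.* Let $R$ be a $p$-random subset of $Q$, now with $p=\ell\sigma<1$. Let $Z_R$ be a maximal subset of $Z$ that is linearly independent modulo $\operatorname{span}R$. Then $|Z\setminus Z_R|\le|R|$.

*Matchings.* For each $z$ and each short representation $C$ of $z$, fix a two-element set $e_C\subseteq C$ and put $S_C=C\setminus e_C$. Let $\Gamma_z$ be the graph on $Q$ whose edges are the pairs $e_C$ with $S_C\subseteq R$. Let $\mathcal M_z$ be a maximal matching in $\Gamma_z$.

The endpoints of any edge of $\Gamma_z$ sum to $z$ modulo $\operatorname{span}R$. There is a linear map $W\to\mathbb F_2^{Z_R}$ that vanishes on $R$ and sends $Z_R$ to the standard basis. Label $Q$ by this map. Claim 3 then gives, for every $R$,

$$\sum_{z\in Z_R}|\mathcal M_z|\le\tfrac12q\log q.\tag{7}$$

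*Weights.* Fix $z$ and write $\pi=\pi_{\rm short}(z)$. Order the short representations of $z$. Let $\mu(C)$ be the probability, given $z\in V$, that $C$ is the first one contained in $V$. Then $\sum_C\mu(C)=\pi$. These events are disjoint, so (6) implies that, for every set $T$,

$$\sum_{C:\,T\subsetneq C}\mu(C)\le\sigma^{|T|}.\tag{8}$$

Define the following functions of $R$:

$$w(C)=\mu(C)\,p^{-|S_C|}\,\mathbf 1[S_C\subseteq R],\qquad w_{\rm tot}=\sum_Cw(C),\qquad w_v=\sum_{C:\,v\in e_C}w(C)\quad(v\in Q).$$

We have $\mathbb Ew_{\rm tot}=\pi$ and $\mathbb E[w(C)w(C')]=\mu(C)\mu(C')p^{-|S_C\cap S_{C'}|}$.

*Second moments.* For each $C$, group the sets $C'$ according to $T=S_C\cap S_{C'}$. Note that

$$\sum_{T\subseteq S_C}(\sigma/p)^{|T|}\le(1+1/\ell)^\ell<3 .$$

Since $T\subsetneq C'$, inequality (8) gives

$$\mathbb Ew_{\rm tot}^2\le\sum_C\mu(C)\sum_{T\subseteq S_C}p^{-|T|}\sigma^{|T|}\le3\pi .$$

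If $v\in e_{C'}$, then $T\cup\{v\}$ has $|T|+1$ elements. It is still a proper subset of $C'$, since it omits the other element of $e_{C'}$. Hence (8) also gives

$$\mathbb E\sum_vw_v^2\le\sum_C\mu(C)\sum_{v\in e_C}\sum_{T\subseteq S_C}p^{-|T|}\sigma^{|T|+1}\le6\sigma\pi .$$

*Conclusion.* The $2|\mathcal M_z|$ endpoints of $\mathcal M_z$ meet every edge of $\Gamma_z$. So $w_{\rm tot}$ is at most the sum of $w_v$ over these endpoints, and therefore $w_{\rm tot}\le\big(2|\mathcal M_z|\sum_vw_v^2\big)^{1/2}$. Split $\mathbb Ew_{\rm tot}$ according to whether $z\in Z_R$, and apply Cauchy–Schwarz to each part:

$$\pi\le\sqrt{12\sigma\pi\;\mathbb E\big[|\mathcal M_z|\mathbf 1_{z\in Z_R}\big]}+\sqrt{3\pi\Pr[z\notin Z_R]} .$$

Squaring gives

$$\pi_{\rm short}(z)\le24\sigma\,\mathbb E\big[|\mathcal M_z|\mathbf 1_{z\in Z_R}\big]+6\Pr[z\notin Z_R].$$

Sum over $z\in Z$. The first terms contribute at most $12\sigma q\log q$, by (7). The second terms contribute at most $6\,\mathbb E|R|\le6\ell\sigma q$. This proves the claim and completes the proof of Lemma 4. □
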